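\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\gB}{\mathfrak{B}}
\newcommand{\gC}{\mathfrak{C}}
\newcommand{\gF}{\mathfrak{F}}
\newcommand{\gG}{\mathfrak{G}}
\newcommand{\gH}{\mathfrak{H}}
\newcommand{\gI}{\mathfrak{I}}
\newcommand{\gJ}{\mathfrak{J}}
\newcommand{\gK}{\mathfrak{K}}
\newcommand{\gL}{\mathfrak{L}}
\newcommand{\gN}{\mathfrak{N}}
\newcommand{\gP}{\mathfrak{P}}
\newcommand{\gS}{\mathfrak{S}}
\newcommand{\gi}{\mathfrak{i}}
\newcommand{\gm}{\mathfrak{m}}
\newcommand{\inert}{\mathbb{I}}
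\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\spn}{span}

\title{Reference Dependence and Fixed Modes of Tracking Error Systems\\ near Generic Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking problems are commonly solved by choosing error coordinates and a feedforward input so that the reference disappears from the error dynamics, or survives only in a few time-varying parameters such as an inertia tensor.
We determine how far this can be taken for smooth accessible control systems, locally and near generic trajectories.
Allowing endogenous dynamic feedback, the influence of the reference can be confined to $\ell$ scalar signals if and only if the system is equivalent to the product of a flat system and a system with at most $\ell$ inputs.
The error coordinates may depend on the reference in any way, including through its future.
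In particular, in this local and generic sense, tracking reduces to a single regulation problem exactly for flat systems.
We also prove a nonlinear counterpart of the pole placement theorem.
At a generic state, an accessible control-affine system is either flat for generic inputs or has a finite set of fixed modes, at least one of which occurs in every autonomous closed-loop error system whose error is a function of the true and desired states.
Both results follow from a structure theorem that splits off a flat factor and leaves a core on which the symmetries act through a finite-dimensional Lie algebra.
\end{abstract}

\section{Introduction}

Most tracking controllers are designed by converting the tracking task into the stabilisation of an error system.
For a linear plant, the difference of two trajectories is again a trajectory, so one stabiliser serves every reference.
Much work in geometric control seeks a nonlinear replacement for this fact.
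Fujimoto \textit{et al.}~\cite{FSS} constructed Hamiltonian error systems by generalised canonical transformations, and Martin \textit{et al.}~\cite{MRR} built tracking errors from the invariants of a symmetry group.
Maithripala \textit{et al.}~\cite{MBD} reduced tracking to regulation for fully actuated systems on Lie groups.
Welde and Kumar~\cite{WK} did so on homogeneous spaces and asked on which manifolds such a reduction exists.
Our starting point is the work of Hampsey \textit{et al.}~\cite{HGBM}.
They showed that the right-invariant error of an extended Lie-Poisson system obeys the equations of the original system.
When velocity and momentum are coupled again, the reference reappears only through a time-varying inertia.

Constructions of this kind raise a converse question: how much of the reference can any choice of error remove, and which systems allow all of it to be removed?
The standard sufficient condition is differential flatness~\cite{FLMR95,FLMR99}, which gives linear error dynamics with assignable poles after dynamic feedback.
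One might hope that a well-chosen symmetry gives reference-independent error dynamics for a larger class of underactuated systems.
The closest converse result we know concerns observers.
Van Goor and Mahony~\cite{vGM} proved that a controllable system has an error that is stationary under a common input exactly when it comes from a finite-dimensional group action.
In tracking, the input may be transformed as well, and the relevant symmetries form an infinite-dimensional algebra.
Finite-dimensional symmetry groups have been used to construct flat outputs~\cite{CKV,WKK}.
For infinite-dimensional symmetry, Kruglikov~\cite{Kr} proved that a regular nonholonomic distribution of rank two must be a jet-space Cartan distribution, and Doubrov and Radko~\cite{DR} described the graded nilpotent Lie algebras of infinite type.

In this paper, we answer the converse question locally for smooth accessible systems with any number of inputs.
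There are three main results.
\begin{enumerate}
\item Near a generic state and input, a control-affine system is equivalent to the product of a trivial system and a \emph{core}. Every symmetry projects to the core, and the projected symmetries form a finite-dimensional algebra (Theorem~\ref{thm:core}).
\item Near generic trajectories, and up to equivalence, the least number of signals through which the reference can enter an error system equals the least number of inputs left after splitting off a flat factor (Theorem~\ref{thm:signals}). No causality or continuity with respect to the reference is assumed.
\item At a generic state of a control-affine system, autonomous closed-loop dynamics for an error $E(x,x_d)$ have at least as many poles in a fixed finite set as the core has states. Arbitrarily fast error dynamics of this kind therefore force flatness (Theorem~\ref{thm:modes}).
\end{enumerate}
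The proofs use \'E.~Cartan's classification of primitive infinite-dimensional Lie algebras.
They also adapt Guillemin's analysis of minimal ideals~\cite{Gu} and the rank-one criterion of Tanaka and Spencer~\cite{Ta,DR}.

Section~\ref{sec:prelim} fixes notation and quotes the classification.
Section~\ref{sec:ext} enlarges the symmetry algebra so that it becomes transitive, and Section~\ref{sec:ideals} studies its ideals.
Sections~\ref{sec:core}, \ref{sec:error} and~\ref{sec:modes} prove the three results in turn.
Section~\ref{sec:so3} applies them to attitude control.

\section{Preliminaries}
\label{sec:prelim}

All maps are smooth and all constructions are local.
Let $\Sigma$ be a system $\dot x=f(x,u)$ with $x\in\R^n$ and $u\in\R^m$.
The \emph{jet} of a trajectory is the sequence $(x,u,\dot u,\dots)$ at $t=0$, and the space of jets carries the product topology.
Two systems are \emph{equivalent} near a pair of jets if there are mutually inverse maps between neighbourhoods of these jets that take trajectories to trajectories, each component depending smoothly on finitely many coordinates.
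Equivalences are realised by endogenous dynamic feedback, up to integrators added at the inputs~\cite{FLMR99}.
The \emph{trivial} system $\mathcal T^k$ consists of $k$ independent integrators, so its trajectories are arbitrary curves in $\R^k$.
A system is \emph{flat} near a jet if it is equivalent there to a trivial system.

A \emph{first integral} is a locally defined function of $t$ and finitely many jet coordinates that is constant along trajectories.
We call $\Sigma$ \emph{accessible} if all its first integrals are locally constant.
This amounts to the strong accessibility rank condition holding on a dense set, and it is preserved by equivalence.

A \emph{control-affine} system has the form
\begin{equation}
\dot x=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad f_1,\dots,f_m\text{ pointwise independent}.
\label{eq:affine}
\end{equation}
Every system is equivalent to its \emph{prolongation}, which has state $(x,u)$ and input $\dot u$ and is of this form.
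On the space $M$ of pairs $(t,x)$, put $X_0=\partial_t+f_0$ and $X_j=f_j$, and let $H_0=\spn\{X_0,\dots,X_m\}$.
The trajectories of \eqref{eq:affine} are the curves whose graphs are tangent to $H_0$.

Spaces of formal vector fields carry the topology given by order of vanishing.
Their closed subspaces, and quotients by closed subspaces, are linearly compact.
Open subspaces of such a space have finite codimension.
\emph{Chevalley's principle}~\cite{Gu} states that if closed subspaces $P_j$ decrease to $P_\infty$ and $U$ is an open subspace, then $P_j\subset P_\infty+U$ for large $j$.
We call a topological Lie algebra \emph{perfect} if its brackets span a dense subspace.

Let $\mathsf W,\mathsf S,\mathsf H,\mathsf K$ denote the simple complex Lie algebras of all, divergence-free, Hamiltonian and contact formal vector fields.
Let $\mathsf P$ denote the formal Poisson algebra, a one-dimensional central extension of $\mathsf H$.
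Each has a standard grading $\gI=\prod_{j\ge-2}\gi_j$ and filtration $\gI^j=\prod_{i\ge j}\gi_i$, defined over $\mathbb Q$.
The space $\gi_{-2}$ is a line for $\mathsf K$ and $\mathsf P$ and is zero otherwise.

\begin{theorem}[{see \cite[\S6]{BDK}, \cite{CK}, \cite{Ru}}]
\label{thm:cartan}
\leavevmode
\begin{enumerate}
\item[(a)] An infinite-dimensional linearly compact complex Lie algebra with a maximal open subalgebra containing no nonzero ideal is one of $\mathsf W,\mathsf S,\mathsf H,\mathsf K$, or the extension of $\mathsf S$ or $\mathsf H$ by the Euler field.
\item[(b)] Every continuous derivation of $\mathsf W,\mathsf S,\mathsf H,\mathsf K$ is inner up to a multiple of the grading derivation. Every continuous automorphism preserves the filtration.
\item[(c)] The only perfect linearly compact extension of one of these four algebras by a nonzero finite-dimensional centre is $\mathsf P\to\mathsf H$. (In two variables, $\mathsf S=\mathsf H$.)
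\end{enumerate}
\end{theorem}

Statement (b) also holds for $\mathsf P$, since $\mathsf P$ is perfect and $\gI^j$ is the closure of $[\gI^0+\C,\gI^j+\C]$ for $j\ge-1$.
In all five algebras,
\begin{equation}
[a,\gi_j]=\gi_{j-d}\quad\text{for all $j$, whenever $d\in\{1,2\}$ and $a\in\gi_{-d}$ is not central.}
\label{eq:onto}
\end{equation}
Indeed, in suitable weighted homogeneous coordinates $a$ acts as a partial derivative on components, potentials or generating functions, and polynomials can be integrated.

\section{Extended Symmetries}
\label{sec:ext}

In Sections~\ref{sec:ext}--\ref{sec:core}, $\Sigma$ is an accessible control-affine system written in a fixed chart.
Let $\mathcal R$ be the countable ring generated over $\mathbb Q$ by the components of $f_0,\dots,f_m$ and all their partial derivatives.
A state $x_0$ is \emph{generic} if every element of $\mathcal R$ that vanishes at $x_0$ vanishes near $x_0$.
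The boundary of a zero set is nowhere dense, so generic states form a residual, hence dense, set.

Fix a generic state $x_0$ and put $p=(0,x_0)$.
A \emph{symmetry} is a formal vector field $Y$ at $p$ such that $Yt=0$ and each $[Y,X_j]$ is a formal section of $H_0$.
The symmetries form a linearly compact Lie algebra $\gL$.
They need not span the tangent space of the state space.
We restore transitivity by adjoining derivations that also differentiate scalars.
The construction combines Cohen's idea of a coefficient field with the Spencer operator on jets.

\begin{lemma}
\label{lem:field}
The ring of germs of smooth real functions at $x_0$ has a subfield $\kk$ that contains the germs of $\mathcal R$, is closed under partial differentiation, and is mapped isomorphically onto $\R$ by evaluation at $x_0$.
\end{lemma}

\begin{proof}
Nonzero germs from $\mathcal R$ are invertible, so they generate a field closed under differentiation.
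By Zorn's lemma it lies in a maximal such field $\kk$.
Evaluation is injective on $\kk$.
Suppose that $c\in\R$ is not in its image.
If $c$ is transcendental over the image, adjoining the constant germ $c$ gives a larger field closed under differentiation.
If $c$ is algebraic, lift its minimal polynomial to an irreducible polynomial $P$ over $\kk$.
The root $c$ is simple, so the implicit function theorem gives a germ $a$ with $P(a)=0$ and $a(x_0)=c$.
Then $\kk[a]$ is a larger field, and differentiating $P(a)=0$ shows that it is closed under differentiation.
Both cases contradict maximality.
\end{proof}

Use coordinates $\epsilon=(t,x-x_0)$, with partial derivatives $\partial_0=\partial_t,\partial_1,\dots,\partial_n$.
Define derivations $\delta_i$ of the field $\R$ by $\delta_i(a(x_0))=(\partial_ia)(x_0)$ for $a\in\kk$.
They are $\mathbb Q$-linear, and $\delta_0=0$.
Let them act on the coefficients of series in $\R[[\epsilon]]$, and put
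\[
D_i=\partial_i-\delta_i,\qquad D_w=\sum_i w^iD_i\quad(w\in T_pM).
\]
Each $D_i$ annihilates the Taylor series of every element of $\kk$.

Every vector or covector $w$ at $p$ has a unique extension $\tilde w$ with components in $\kk$.
We write $\hat w$ for its Taylor series.
In the same way, every subspace $B\subset T_pM$ extends to a distribution $\tilde B$ that is independent of $t$.
The extension of $(H_0)_p$ is $H_0$.
The definitions give
\begin{equation}
[D_w,\hat b]=0,\qquad [D_w,D_b]=-D_{[\tilde w,\tilde b](p)}.
\label{eq:D}
\end{equation}
By the first identity, each $D_w$ normalises $\gL$.
Hence the space of \emph{extended symmetries}
\[
\gG=\gL+\{D_w: w\in T_pM\}
\]
is closed under brackets.
Its bracket satisfies $[Y,cZ]=c[Y,Z]+Y(c)Z$ for $c\in\R$, with $Y(c)=0$ when $Y\in\gL$.
A \emph{subalgebra} will mean a vector subspace closed under brackets.
A \emph{$\gG$-ideal} will mean a vector subspace of $\gL$ stable under $\ad\gG$.
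Brackets lower the order of vanishing by at most one, so
\begin{equation}
\text{for each open subspace $U\subset\gL$ there is an open subspace $U'\subset\gL$ with $[\gG,U']\subset U$.}
\label{eq:cont}
\end{equation}

Define $\ev:\gG\to T_pM$ by $\ev(Y)=(Y\epsilon)(0)$.
It is onto, because $\ev(D_w)=w$.
Its kernel $\gN_0$ consists of the elements preserving the ideal $(\epsilon)$, and so is a subalgebra.
For a subspace $B\subset T_pM$ we write $\gB=\ev^{-1}(B)$, and similarly for other letters.
All of this extends to complex scalars.

\begin{lemma}
\label{lem:dict}
Let $A,B,C$ be subspaces of $T_pM$ or of its complexification.
\begin{enumerate}
\item[(a)] If $A+B\subset C$ and $[\gA,\gB]\subset\gC$, then $[\tilde A,\tilde B]\subset\tilde C$ near $p$.
\item[(b)] All symmetries formally preserve $\tilde B$ if and only if $[\gN_0,\gB]\subset\gB$.
\item[(c)] A $\gG$-ideal contained in $\gB$ consists of formal sections of $\tilde B$.
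\end{enumerate}
\end{lemma}

\begin{proof}
For $a\in A$ and $b\in B$, \eqref{eq:D} gives $[\tilde a,\tilde b](p)\in C$.
The field $[\tilde a,\tilde b]$ has components in $\kk$, so it is the extension of its value at $p$.
This proves (a).

For $Y\in\gN_0$, both $Y$ and $\hat b-D_b$ preserve $(\epsilon)$, so $\ev[Y,D_b]=\ev[Y,\hat b]$.
Together with \eqref{eq:D}, this shows that $[\gN_0,\gB]\subset\gB$ is equivalent to $\ev[Y,\hat b]\in B$ for all $Y\in\gG$ and $b\in B$.
This condition holds if the symmetries preserve $\tilde B$.
Conversely, assume it holds and let the covector $\alpha$ annihilate $B$.
The series $\hat\alpha([Y,\hat b])$, $Y\in\gG$, have no constant term and form a set stable under every $D_i$.
Some $D_i$ lowers the order of any nonzero series without constant term, so all these series vanish.
This proves (b).
The same argument applied to $\hat\alpha(Y)$ proves (c).
\end{proof}

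In particular, $[\gN_0,\gH_0]\subset\gH_0$.
Moreover, $\gH_0$ generates $\gG$.
Otherwise (a) would give a proper involutive distribution containing $H_0$, and hence a nonconstant first integral.
We also need two standard consequences of the Hilbert basis theorem.

\begin{lemma}
\label{lem:finite}
\leavevmode
\begin{enumerate}
\item[(a)] Descending chains of closed $\gG$-ideals, real or complex, stabilise.
\item[(b)] There is an integer $\kappa$ such that, for every $k$, a field $Y$ with $Yt=0$ that satisfies the symmetry equations through order $k+\kappa$ at $p$ has the $k$-jet of an element of $\gL$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lowest-order terms of a $\gG$-ideal span a graded space of polynomial vector fields stable under all $\partial_i$.
Its annihilator in the graded dual is a submodule of a finitely generated module over a polynomial ring.
These annihilators stabilise along a descending chain.
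Nested closed subspaces with the same lowest-order terms are equal.

(b) Let $\mathcal D=\kk[\partial_0,\dots,\partial_n]$ be the ring of differential operators, filtered by order.
The symmetry equations are $\tilde\alpha([Y,X_j])=0$ for $\alpha$ annihilating $(H_0)_p$.
They are given by finitely many rows $P_i\in\mathcal D^n$, which generate a left submodule $S$.
The pairing $(QY)(p)$ identifies the formal fields with $Yt=0$ with the dual of $\mathcal D^n$ over $\kk\cong\R$, and identifies $\gL$ with the annihilator of $S$.
Thus a $k$-jet extends to $\gL$ exactly when it annihilates $S\cap\mathcal D^n_{\le k}$.
Choose finitely many elements of $S$ whose principal symbols generate the symbol module of $S$.
They lie in $\sum_i\mathcal D_{\le\kappa}P_i$ for some $\kappa$.
Induction on the order gives $S\cap\mathcal D^n_{\le k}\subset\sum_i\mathcal D_{\le k+\kappa}P_i$, which proves the claim.
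\end{proof}

\section{Ideals of Extended Symmetries}
\label{sec:ideals}

Call a pair $(\gN,\gH)$ of subspaces of $\gG$ \emph{admissible} if $\gN$ is a subalgebra and
\[
\gN_0\subset\gN\subset\gN_0+\gL,\qquad \gN+\gH_0\subset\gH,\qquad [\gN,\gH]\subset\gH .
\]
The pair $(\gN_0,\gH_0)$ is admissible.
Let $\gC(\gN)$ be the largest $\gG$-ideal contained in $\gN$; it is closed.

Throughout this section, $(\gN,\gH)$ is admissible and $\gL/\gC(\gN)$ is infinite-dimensional.
Our aim is to enlarge the pair.
We divide by $\gC(\gN)$ and complexify, keeping the same letters, so that $\gN$ contains no nonzero $\gG$-ideal.
A bar denotes complex conjugation in this section.
By Lemma~\ref{lem:finite}(a), we may choose $\gI$ minimal among the infinite-dimensional closed $\gG$-ideals.

\begin{lemma}
\label{lem:dichotomy}
Either $\bar\gI=\gI$ or $[\gI,\bar\gI]=0$.
Moreover, one of the following holds.
\begin{enumerate}
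\item[(A)] Every open subspace of $\gI$ contains a nonzero ideal of the Lie algebra $\gI$.
\item[(B)] $\gI$ is one of $\mathsf W,\mathsf S,\mathsf H,\mathsf K,\mathsf P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\gJ$ is a $\gG$-ideal and $[\gI,\gJ]$ is finite-dimensional.
By \eqref{eq:cont}, the centraliser of $\gJ$ in $\gI$ is open in $\gI$.
It is a $\gG$-ideal, so by minimality it equals $\gI$.
This has three consequences.
Closed $\gG$-ideals properly contained in $\gI$ are finite-dimensional and central.
The algebra $\gI$ is abelian or perfect.
Finally, if $\bar\gI\ne\gI$, then $[\gI,\bar\gI]\subset\gI\cap\bar\gI$ is finite-dimensional and hence zero.

An abelian $\gI$ satisfies (A), so let $\gI$ be perfect.
Enlarge the proper open subalgebra $\gI\cap\gN$ to a maximal subalgebra of $\gI$, and divide by the largest ideal of $\gI$ inside it.
The quotient is perfect.
If it is finite-dimensional, it has a simple quotient.
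Otherwise it is itself one of $\mathsf W,\mathsf S,\mathsf H,\mathsf K$, by Theorem~\ref{thm:cartan}(a).
We obtain a continuous surjection $\varrho:\gI\to\gS$ onto a nonabelian simple algebra, with kernel $\gP_1$.
If $\gP_1$ is a $\gG$-ideal, it is finite-dimensional and central, and Theorem~\ref{thm:cartan}(c) gives (B).

Otherwise there is $\Delta\in\ad\gG$ with $\varrho\Delta\gP_1\ne0$.
This image is an ideal of $\gS$, so its centraliser is zero.
Put
\[
\gP_j=\{a\in\gI:\ \varrho(\ad\gG)^ia=0\text{ for }0\le i<j\}.
\]
By the Leibniz rule, these are closed ideals of $\gI$, we have $[\gP_1,\gP_j]\subset\gP_{j+1}$, and
\[
\varrho\Delta^{j+1}[a,b]=(j+1)[\varrho\Delta a,\varrho\Delta^jb]\qquad(a\in\gP_1,\ b\in\gP_j).
\]
By induction, $\varrho\Delta^j\gP_j\ne0$ and $[\gI,\gP_j]\ne0$ for every $j$.
The intersection of the $\gP_j$ is a closed $\gG$-ideal properly contained in $\gI$, so it is central.
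Chevalley's principle and \eqref{eq:cont} show that any given open subspace contains $[\gI,\gP_j]$ for large $j$.
This is (A).
\end{proof}

\begin{proposition}
\label{prop:step}
There is a real admissible pair $(\gN',\gH')$ with $\gN'\supsetneq\gN$ such that, writing $\gK=\gH\cap\gN'$,
\begin{equation}
\gH'=\gH+[\xi,\gK]\quad\text{for some real }\xi\in\gH,
\label{eq:good}
\end{equation}
and one of the following holds.
\begin{enumerate}
\item[(I)] $\gN'\subset\gH$.
\item[(II)] $\dim\gH'/\gH=1$.
\item[(III)] $\dim\gH'/\gH=2$ and $\gH'=\gH+\gN'$. There are conjugate complex subalgebras $\gN^\pm$ with sum $\gN'$ and intersection $\gN$. The space $\gK^\pm=\gH\cap\gN^\pm$ has codimension one in $\gN^\pm$, and
\[
[\gN^-,\gK^+]\subset\gN^-+\gK^+,\qquad[\gH,\gK^+]\subset\gH+\gN^+.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We construct an $\gN$-invariant subalgebra $\gB\subset\gI$ with $\gB\not\subset\gN$ such that $\gH_\gB:=\gH+\gB+[\gH,\gB]$ satisfies
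\begin{equation}
[\gB,\gH_\gB]\subset\gH_\gB,\qquad \gH_\gB=\gH+[\xi,\gB\cap\gH]\quad\text{for some }\xi\in\gH .
\label{eq:B}
\end{equation}
The construction will give $\bar\gB=\gB$ whenever $\bar\gI=\gI$.

\emph{Case (A).}
We use the Weisfeiler filtration~\cite{We}.
Put $\gG_0=\gN$, $\gG_{-1}=\gH$ and $\gG_{-j-1}=\gG_{-j}+[\gH,\gG_{-j}]$ for $j\ge1$.
Put
\[
\gF_k=\gI\cap\gG_k\quad(k\le0),\qquad \gF_{k+1}=\{a\in\gF_k:[\gH,a]\subset\gF_k\}\quad(k\ge0).
\]
The $\gF_k$ are open in $\gI$ and $\gN$-invariant, and $[\gG_{-j},\gF_k]\subset\gF_{k-j}$.
Thus $\gm=\bigoplus_{j\ge1}\gG_{-j}/\gG_{-j+1}$ is a finite-dimensional graded Lie algebra generated by $\gm_{-1}=\gH/\gN$, and it acts on $\bigoplus_k\gF_k/\gF_{k+1}$.
The bracket and the action are $\C$-bilinear, because the terms containing derivatives of scalars vanish in the graded quotients.

Let $\gA_k$ be the largest ideal of $\gI$ contained in $\gF_k$.
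For $Y\in\gG$, the space $\gA_k+[Y,\gA_k]$ is again an ideal of $\gI$.
Hence $[\gN,\gA_k]\subset\gA_k$ and $[\gH,\gA_k]\subset\gA_{k-1}$.
The images $V_k$ of $\gA_k$ in $\gF_k/\gF_{k+1}$ therefore form a graded $\gm$-module $V$.
If $V_k=0$ for some $k\ge0$, then $\gA_k=\gA_{k+1}$ is stable under $\gH$.
It is then a $\gG$-ideal in $\gN$, hence zero, contrary to (A).
So $V$ is infinite-dimensional.
By the definition of $\gF_{k+1}$, no nonzero element of degree $k\ge0$ is annihilated by $\gm_{-1}$.

Write $\gA=\gA_{-1}$, and for $a\in\gA$ define
\[
\tau(a):\gH/\gN\to\gG/\gH,\qquad h\mapsto[h,a].
\]
Let $\gB$ be the span of the elements $a\in\gA$ for which $\tau(a)$ has rank at most one.
Lemma~\ref{lem:rankone}, applied to $V$, gives $\gB\not\subset\gN$.
Since $[\gH,[\gA,\gA]]\subset[\gI,\gA]\subset\gH$, the map $\tau$ vanishes on $[\gA,\gA]$.
Hence $\gB$ is a subalgebra.

To see that $\gB$ is $\gN$-invariant, let $\nabla$ denote the action of an element of $\gN$ on $\gH/\gN$, on $\gG/\gH$ and on the associated tensors.
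It obeys the Leibniz rule, and $\tau$ is equivariant.
If $\lambda\otimes z\in\tau(\gA)$, then
\[
\sum_{j\ge0}\frac{s^j}{j!}\nabla^j(\lambda\otimes z)=(e^{s\nabla}\lambda)\otimes(e^{s\nabla}z)
\]
is a $\C[[s]]$-point of the variety of tensors of rank at most one in $\tau(\gA)$.
By the Nullstellensatz, every linear form vanishing on that variety vanishes on this series.
Its coefficient $\nabla(\lambda\otimes z)$ therefore lies in $\tau(\gB)$.
As $\ker\tau\subset\gB$, invariance follows.

The first part of \eqref{eq:B} holds because $[\gB,[\gH,\gB]]\subset[\gA,\gI]\subset\gH$.
For the second, span $\tau(\gB)$ by finitely many nonzero tensors $\lambda_i\otimes z_i$ and choose $\xi$ with every $\lambda_i(\xi)\ne0$.
No choice entered the definition of $\gB$, so $\bar\gB=\gB$ if $\bar\gI=\gI$.

\emph{Case (B).}
Each $Y\in\gG$ acts on $\gI$ as a derivation of coefficients plus a continuous $\C$-linear derivation.
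By Theorem~\ref{thm:cartan}(b), there is a least $d\in\{0,1,2\}$, the \emph{depth} of $Y$, such that $[Y,\gI^i]\subset\gI^{i-d}$ for all $i$.
By \eqref{eq:onto},
\begin{equation}
\gI^{i-d}=\gI^i+[Y,\gI^i]\quad\text{for all }i.
\label{eq:depth}
\end{equation}
Let $j$ be the largest integer with $\gI^j\not\subset\gN$.
It exists because $\gI\cap\gN$ is open and proper in $\gI$.
Taking $i=j+1$ in \eqref{eq:depth} shows that all elements of $\gN$ have depth zero.
In particular, $j\ge-1$.
The elements of depth zero form a proper subalgebra of $\gG$.
Since $\gH$ generates $\gG$, the greatest depth $d$ in $\gH$ is positive.
Let $\xi\in\gH$ attain it.
Then \eqref{eq:depth} with $i=j+1$ gives $\gI^j\subset\gH$.

If $j\ge0$, take $\gB=\gI^j$.
Then $\gH_\gB=\gH+\gI^{j-d}=\gH+[\xi,\gB]$, and \eqref{eq:B} follows.

If $j=-1$, take $\gB=\gI$, so that $\gH_\gB=\gH+\gI$.
When $\gI\subset\gH$, \eqref{eq:B} is immediate.
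Otherwise $\gI$ is $\mathsf K$ or $\mathsf P$, and $\gI\cap\gH=\gI^{-1}$ has codimension one in $\gI$.
Then \eqref{eq:B} holds with any nonzero $\xi\in\gi_{-1}$.
We call this last situation the \emph{contact case}.

If $\bar\gI=\gI$, conjugation on $\gI$ is an automorphism composed with conjugation of coefficients.
It therefore preserves the filtration, and $\bar\gB=\gB$.

\emph{The real pair.}
Put $\gN'=\gN+\gB+\bar\gB$ and $\gH'=\gH_\gB+\overline{\gH_\gB}$.
Either $\bar\gB=\gB$ or $[\gI,\bar\gI]=0$, so this pair is admissible.
The second condition in \eqref{eq:B} holds on a nonempty Zariski-open subset of $\gH/\gN$.
It therefore holds for a real $\xi$, which gives \eqref{eq:good}.
Outside the contact case, $\gB\subset\gH$ and (I) holds.

In the contact case, $\dim\gH'/\gH$ is $1$ or $2$.
The first possibility is (II).
For the second, we have $[\gI,\bar\gI]=0$, and we put $\gN^+=\gN+\gI$.
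Then $\gK^+=\gN+\gI^{-1}$, and only $\gN^+\cap\gN^-=\gN$ remains to be checked.
Suppose that $a+b\in\gN$ with $a\in\gI$ and $b\in\bar\gI$.
The images of $\gI$ and $\bar\gI$ in $\gH'/\gH$ are independent, so $a\in\gI^{-1}$.
Also $a$ acts on $\gI$ as $a+b$ does, so it has depth zero.
Hence $a\in\gI^0\subset\gN$, which proves (III).
\end{proof}

\section{Core Systems}
\label{sec:core}

From now on we omit the tildes on distributions.
Let $(\gN,\gH)$ be admissible.
By Lemma~\ref{lem:dict}(a), $N\subset\ker dt$ is involutive and $H$ descends to the local leaf space $M/N$.
Both are independent of $t$, so the quotient is a time-invariant control-affine system, which we denote by $\Sigma(\gN,\gH)$.

The distributions $N'$, $H'$, $K$, $N^\pm$ and $K^\pm$ of Proposition~\ref{prop:step} also descend to $M/N$.
They satisfy the stated bracket relations there.
A \emph{velocity} at $q\in M/N$ is a vector $\xi\in H_q$ with $dt(\xi)=1$.
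Call it \emph{good} if the map
\[
K_q\to H'_q/H_q,\qquad k\mapsto[\xi,k],
\]
is onto.
This map does not depend on how $\xi$ and $k$ are extended to sections.

\begin{lemma}
\label{lem:elim}
Near a good velocity there are state coordinates $(y,z,w)$ for $\Sigma(\gN,\gH)$, with $y$ the state of $\Sigma(\gN',\gH')$, in which the trajectories are described as follows.
The curve $y$ is a trajectory of $\Sigma(\gN',\gH')$, the curve $z$ is arbitrary, and $w=W(y,z,\dot y,\dot z)$ for a fixed smooth map $W$.
\end{lemma}

\begin{proof}
Let $\xi\in H_q$ be good and let $c$ be the rank of $H'/H$.
We first find an involutive subbundle $\Pi\subset K$ of rank $c$, independent of $t$, such that $[\xi,\cdot]$ maps $\Pi_q$ isomorphically onto $H'_q/H_q$.
In case (I), $K=N'$ is involutive, and any subspace of $K_q$ is tangent to a subfoliation.
In case (II), a suitable vector field in $K$ spans $\Pi$.

In case (III), $N^+\cap N^-=0$ on $M/N$, and both $N^-$ and $N^++N^-$ are involutive.
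Under these hypotheses, Nirenberg's complex Frobenius theorem~\cite{Ni} gives real state coordinates $y$ and complex state coordinates $\zeta$ in which $N^-$ is spanned by the fields $\partial/\partial\bar\zeta_i$.
After renumbering, $K^+$ has a frame $\partial/\partial\zeta_i+a_i\,\partial/\partial\zeta_0$, $i\ge1$.
The relation $[N^-,K^+]\subset N^-+K^+$ says that each $a_i$ is holomorphic in $\zeta$.
Since $\xi$ is real and good, some member $Z$ of this frame has $[\xi,Z]\notin H$ at $q$.
Because $[H,K^+]\subset H+N^+$, the classes of $[\xi,Z]$ and $[\xi,\bar Z]$ form a basis of the complexification $N^+/K^+\oplus N^-/K^-$ of $H'/H$.
Also $[Z,\bar Z]=0$.
The real and imaginary parts of $Z$ therefore span the required $\Pi$.

Choose state coordinates with $N'=\spn\{\partial_z,\partial_w\}$ and $\Pi=\spn\{\partial_w\}$.
A curve is tangent to $H'$ exactly when $y$ is a trajectory of $\Sigma(\gN',\gH')$.
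Within $H'$, the distribution $H$ is the kernel of an $\R^c$-valued one-form $\alpha$ with coefficients independent of $t$.
This form has no $dw$ term, so the remaining condition reads
\[
\alpha_t(y,z,w)+\alpha_y(y,z,w)\dot y+\alpha_z(y,z,w)\dot z=0 .
\]
At $\xi$, the derivative of the left side with respect to $w_i$ is $d\alpha(\partial_{w_i},\xi)=\alpha([\xi,\partial_{w_i}])$.
These $c$ vectors are independent, and the implicit function theorem gives $W$.
\end{proof}

\begin{theorem}
\label{thm:core}
Let $\Sigma$ be an accessible control-affine system and let $x_0$ be a generic state.
There are a submersion $y=\pi(x)$ onto the state space of a control-affine system $\Sigma_c$ with $n_c$ states and $m_c$ inputs, a map $z(x)\in\R^{m-m_c}$, and a nonzero polynomial $\chi$ on $\R^m$, with the following properties.
\begin{enumerate}
\item[(a)] Near every jet with $x=x_0$ and $\chi(u)\ne0$, the map $x\mapsto(\pi(x),z(x))$ induces an equivalence between $\Sigma$ and $\Sigma_c\times\mathcal T^{m-m_c}$.
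\item[(b)] Every symmetry of $\Sigma$ at $(0,x_0)$ projects under $\pi$. The projected symmetries form a finite-dimensional Lie algebra $\gL_c$.
\item[(c)] If $m_c=0$, then $n_c=0$ and $z$ is a flat output.
\end{enumerate}
We call $\Sigma_c$ a \emph{core} of $\Sigma$ at $x_0$.
\end{theorem}

\begin{proof}
Start from $(\gN_0,\gH_0)$ and apply Proposition~\ref{prop:step} as long as $\gL/\gC(\gN_i)$ is infinite-dimensional.
The codimension of $\gN_i$ decreases, so the process stops at a pair $(\gN_s,\gH_s)$ with $s\le n$.
Write $\Sigma_i=\Sigma(\gN_i,\gH_i)$, put $\Sigma_c=\Sigma_s$, and let $\pi$ be the projection along $N_s$.
By Lemma~\ref{lem:dict}(b), symmetries project to every $\Sigma_i$.
By Lemma~\ref{lem:dict}(c), those in $\gC(\gN_s)$ project to zero on $\Sigma_c$.
This proves (b).

At each step, goodness means that one of finitely many minors is nonzero.
In frames with components in $\kk$, these minors are homogeneous polynomials in the velocity with coefficients in $\kk$.
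By \eqref{eq:D} and \eqref{eq:good}, they are not all zero at $p$.
Hence good velocities of $\Sigma_i$ are open and dense over a neighbourhood of the base point.
By Lemma~\ref{lem:elim}, the projection of velocities from $\Sigma_i$ to $\Sigma_{i+1}$ is open on this set.
By induction, the pairs $(x,u)$ whose projections are good at every step are dense, for $x$ near $x_0$.
At each step, some minor evaluated on $X_0+\sum u_jX_j$ is therefore a nonzero element of $\kk[u]$.
Evaluation at $x_0$ is injective on $\kk$, so some pair $(x_0,u_0)$ is good at every step.

Apply Lemma~\ref{lem:elim} at the successive projections of $(x_0,u_0)$, and collect the free coordinates in $z$.
At $x_0$, the determinant of each Jacobian used in the implicit function theorem is a polynomial in $u$ that is nonzero at $u_0$.
Let $\chi$ be the product of these determinants.
Wherever $\chi(u)\ne0$, all the eliminations are valid in the same coordinates.
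They express $x$ in terms of $y$, $z$ and their derivatives of order at most $s$, with $z$ unconstrained.
At step $i$, the number of free coordinates is $\dim\gN_{i+1}/\gN_i-\dim\gH_{i+1}/\gH_i$, which is the drop in the number of inputs.
This proves (a).

Finally, a system with no inputs and at least one state has a nonconstant first integral depending on $(t,y)$.
It would pull back to a first integral of $\Sigma$, and this proves (c).
\end{proof}

\section{Error Systems}
\label{sec:error}

We return to general systems $\dot x=f(x,u)$.
The following definition measures how much of the reference an error system retains.

\begin{definition}
\label{def:error}
Let $\mathcal U$ be an open set of jets of $\Sigma$.
An \emph{error system with $\ell$ signals} on $\mathcal U$ is a fixed pair of equations
\begin{equation}
\dot e=g(e,v,\eta,\theta),\qquad\dot\eta=h(\eta,\theta),\qquad\theta\in\R^\ell,\quad\eta\in\R^\nu,
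\label{eq:error}
\end{equation}
with the following property.
For every reference trajectory $(x_d,u_d)$ with jet in $\mathcal U$, there are a smooth solution $(\eta(t),\theta(t))$ of the second equation and a local diffeomorphism
\[
(t,x,u)\mapsto(t,e,v)=(t,E(t,x),V(t,x,u))
\]
near $(0,x_d(0),u_d(0))$ that carries $\Sigma$ to the first equation and the reference to $(e,v)=(0,0)$.
\end{definition}

The dimension $\nu$ is arbitrary, so $\eta$ can contain a clock, constant parameters, filters and chains of derivatives.
Nothing is assumed about how $E$, $V$, $\eta$ and $\theta$ depend on the reference.
A reduction of tracking to one fixed regulation problem is an error system with no signals.

\begin{example}[An error that uses the future]
Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_2u_1$ and a reference with $u_{1d}>0$.
Write $x_{1d}=\sigma(t)$ and $x_{3d}=\varphi(x_{1d})$, and put $s=\sigma^{-1}(x_1)$.
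The error
\[
e_1=s-t,\qquad e_2=\sigma'(s)\,(x_2-\varphi'(x_1)),\qquad e_3=x_3-\varphi(x_1)
\]
satisfies $\dot e_1=v_1$, $\dot e_2=v_2$, $\dot e_3=e_2(1+v_1)$.
This is an error system with no signals.
It evaluates the reference at the time $s$, which may be later than $t$.
\end{example}

\begin{theorem}
\label{thm:signals}
Let $\Sigma$ be a smooth accessible system and let $\ell\ge0$.
Let $\mathcal E_\ell$ be the open set of jets near which $\Sigma$ is equivalent to a system having an error system with $\ell$ signals.
Let $\mathcal P_\ell$ be the open set of jets near which $\Sigma$ is equivalent to the product of a trivial system and a system with at most $\ell$ inputs.
Then $\mathcal P_\ell$ is a dense subset of $\mathcal E_\ell$.
In particular, the jets near which $\Sigma$ is flat form a dense subset of $\mathcal E_0$.
\end{theorem}

\begin{proof}
For a product $\dot y=f_c(y,u')$, $\dot z=u''$, subtract the reference from the state and the input.
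This gives
\[
\dot e_y=f_c(y_d+e_y,u_d'+v')-f_c(y_d,u_d'),\qquad\dot e_z=v'',\qquad\dot y_d=f_c(y_d,u'_d),
\]
which has the form \eqref{eq:error} with $\eta=y_d$ and $\theta=u_d'$.
Adding unused signals if necessary, we obtain $\mathcal P_\ell\subset\mathcal E_\ell$.

For density, equivalence preserves accessibility, so it suffices to prove the following.
If $\Sigma$ has an error system with $\ell$ signals on a nonempty open set $\mathcal U$, then $\mathcal U$ meets $\mathcal P_\ell$.
Replace $\Sigma$ and the first equation of \eqref{eq:error} by their prolongations, keeping the notation.
Both are now control-affine, and the transformations of Definition~\ref{def:error} identify their distributions.
Choose a generic state $x_0$ in the projection of $\mathcal U$, make it the origin, and apply Theorem~\ref{thm:core}.
The set $\mathcal U$ contains jets with $x=x_0$ and $\chi(u)\ne0$.
It remains to show that $m_c\le\ell$, which we do by counting dimensions of jets of large order $l$.

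Let $\mathcal Z$ be the manifold of $l$-jets at $p$ of distributions of rank $m+1$.
Let $\mathcal W$ be the space of $l$-jets of curves $x(t)$ with $x(0)=0$.
The Lie group $\mathbf G$ of $(l+1)$-jets of diffeomorphisms preserving $t$ and $p$ acts on $\mathcal Z\times\mathcal W$.
Let $\sigma\in\mathcal Z$ be the jet of $H_0$, with stabiliser $\mathbf G_\sigma$ and orbit of dimension $o$.
The references in $\mathcal U$ with $x_d(0)=x_0$ and $\chi(u_d(0))\ne0$ define a submanifold $\mathcal C\subset\mathcal W$ of dimension $lm$.
Put
\[
r=\max_{\gamma\in\mathcal C}\dim(\mathbf G_\sigma\cdot\gamma).
\]

\emph{A lower bound for $r$.}
The $l$-jet of the distribution of the error system is a smooth function $\beta(j)\in\mathcal Z$ of
\[
j=(\eta(0),\theta(0),\dots,\theta^{(l)}(0)).
\]
The point $j$ ranges over a manifold $\mathcal J$ of dimension $\nu+(l+1)\ell$.
Consider the maps
\[
\Phi_1(\phi,\gamma)=\phi\cdot(\sigma,\gamma)\ \text{ on }\mathbf G\times\mathcal C,\qquad
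\Phi_2(\phi,j)=\phi\cdot(\beta(j),0)\ \text{ on }\mathbf G\times\mathcal J .
\]
The rank of $\Phi_1$ is at least $o+lm$, so its image has Hausdorff dimension at least $o+lm$.
By hypothesis, every point of this image is a value of $\Phi_2$.
The $\mathbf G$-orbit of such a point has dimension at most $o+r$.
Hence $\Phi_2$ has rank at most $o+r+\dim\mathcal J$ at each of its preimages.
The Sard--Federer theorem~\cite[3.4.3]{Fe} states that a smooth map sends the set where its rank is at most $k$ to a set of Hausdorff dimension at most $k$.
Therefore
\begin{equation}
lm\le r+\nu+(l+1)\ell .
\label{eq:lower}
\end{equation}

\emph{An upper bound for $r$.}
Represent a point of $\mathcal C$ by a trajectory $\gamma$.
The tangent space to its $\mathbf G_\sigma$-orbit consists of $l$-jets of variations $Y(t,\gamma(t))$, where $Y$ satisfies the symmetry equations through order $l$.
By Lemma~\ref{lem:finite}(b), $Y$ agrees through order $l-\kappa$ with some $Y'\in\gL$.
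The series $Y'(t,\gamma(t))$ solves the equations of $\Sigma$ linearised along $\gamma$.
Now linearise the at most $n$ eliminations in Theorem~\ref{thm:core}.
They show that the $(l-\kappa-n)$-jet of this series is a linear function of the $l$-jets of its $y$- and $z$-components.
The $y$-component depends only on the image of $Y'$ in $\gL_c$.
The remaining $\kappa+n$ Taylor coefficients of $Y(t,\gamma(t))$ each lie in $\R^n$.
Hence
\begin{equation}
r\le\dim\gL_c+(l+1)(m-m_c)+n(\kappa+n).
\label{eq:upper}
\end{equation}

Combine \eqref{eq:lower} and \eqref{eq:upper}, divide by $l$, and let $l\to\infty$.
This gives $m\le m-m_c+\ell$, as required.
For the last assertion, accessibility forces a factor with no inputs to have no states, so $\mathcal P_0$ is the set where $\Sigma$ is flat.
\end{proof}

\begin{example}[No signal can be removed]
Consider the accessible system $\dot x_i=u_i$ for $1\le i\le m$, $\dot x_{m+1}=|u|^2$.
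We use the ruled-manifold argument of Sluis~\cite{Sl} and Rouchon.
If the system had a trivial factor with state $z$, then on some open set $x$ would depend on a highest derivative $z^{(k)}$.
Then $\dot x$ would be a nonconstant affine function of $z^{(k+1)}$.
This is impossible, because the paraboloid of velocities contains no segment.
By Theorem~\ref{thm:signals}, every error system needs $m$ signals, even after endogenous dynamic feedback.
\end{example}

\section{Tracking Control with Autonomous Error Dynamics}
\label{sec:modes}

Definition~\ref{def:error} concerns the error dynamics for all values of the error input.
A designer may ask for less, namely that the reference disappear once a particular controller is applied.
We consider this for errors that, like the group error of~\cite{HGBM}, are functions of the true and desired states.

\begin{definition}
An \emph{autonomous error system} at $x_0$ consists of a map $E(x,x_d)\in\R^n$ defined near $(x_0,x_0)$ and a vector field $F$ with $F(0)=0$, subject to two conditions.
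First, $E(x,x)=0$ and $\partial_xE$ is invertible.
Second, for all $(x,x_d)$ near $(x_0,x_0)$ and all $u_d$ in some nonempty open set, there is an input $u$ with
\begin{equation}
\partial_xE\,f(x,u)+\partial_{x_d}E\,f(x_d,u_d)=F(E(x,x_d)).
\label{eq:closed}
\end{equation}
Its \emph{poles} are the eigenvalues of $\mathrm DF(0)$, counted with multiplicity.
\end{definition}

\begin{theorem}
\label{thm:modes}
Let $\Sigma$ be an accessible control-affine system, let $x_0$ be a generic state, and let $\Sigma_c$ be a core at $x_0$ with $n_c$ states.
There is a finite set $\Lambda\subset\C$ such that every autonomous error system at $x_0$ has at least $n_c$ poles in $\Lambda$.

Consequently, suppose that for every $\lambda>0$ there is an autonomous error system at $x_0$ whose poles all have real part less than $-\lambda$.
Then $\Sigma$ is flat near every jet with $x=x_0$ and $u$ outside a proper algebraic set, with a flat output depending only on the state.
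\end{theorem}

\begin{proof}
The derivation $\ad\partial_t=\ad D_0$ preserves $\gL$, and $\pi$ is independent of $t$.
Hence $\ad\partial_t$ acts linearly on the finite-dimensional space $\gL_c$.
Let $\Lambda$ be its spectrum.

Given $(E,F)$, define $\Psi$ by $E(\Psi(e,x_d),x_d)=e$.
Then $\Psi(0,x)=x$ and $\partial_e\Psi$ is invertible.
Let $e(t;a)$ solve $\dot e=F(e)$ with $e(0)=a$, and put
\[
\Theta_a(t,x)=(t,\Psi(e(t;a),x)).
\]
By \eqref{eq:closed}, $\mathrm D\Theta_a$ maps $\partial_t+f(x,u_d)$ into $H_0$ for an open set of inputs $u_d$.
These vectors span $H_0$.
So, for small $a$, the maps $\Theta_a$ are local diffeomorphisms preserving $t$ and $H_0$, and $\Theta_0$ is the identity.
Differentiating at $a=0$ gives symmetries
\[
Y_a(t,x)=\partial_e\Psi(0,x)\exp(tA)\,a,\qquad A=\mathrm DF(0),\quad a\in\R^n,
\]
which satisfy $[\partial_t,Y_a]=Y_{Aa}$.

The linear map $\R^n\to\gL_c$ sending $a$ to the projection of $Y_a$ thus intertwines $A$ with $\ad\partial_t$.
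Its rank is at least $n_c$, because evaluating at the base point gives the surjection $\mathrm D\pi(x_0)\,\partial_e\Psi(0,x_0)$.
Hence $A$ induces, on a quotient of dimension at least $n_c$, an operator with spectrum in $\Lambda$.
This proves the first assertion.

For large $\lambda$, no point of $\Lambda$ has real part less than $-\lambda$.
The second hypothesis therefore forces $n_c=0$, and Theorem~\ref{thm:core}(a) gives the flat output.
\end{proof}

Conversely, endogenous dynamic feedback turns a flat system into a controllable linear one~\cite{FLMR99}.
For that system the error $x-x_d$ can be given any poles closed under conjugation, by Wonham's theorem~\cite{Wo}.
In this sense flatness plays the role for nonlinear error systems that controllability plays in linear pole placement.

\begin{example}[One decay rate does not imply flatness]
Consider
\[
\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+x_1,\qquad\dot x_3=-2x_3+x_1^2 .
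\]
The fields $f_1$, $[f_1,f_0]$ and $[f_1,[f_1,f_0]]$ are everywhere independent.
So the system is accessible and nowhere linearisable by static feedback.
A flat single-input system is generically linearisable by static feedback~\cite{CLM,Po}, so this system is nowhere flat.
Nevertheless, take $u=u_d$ and
\[
e_1=x_1-x_{1d},\qquad e_2=x_2-x_{2d},\qquad e_3=x_3-x_{3d}-2e_1x_{2d}.
\]
Then $\dot e_1=-e_1$, $\dot e_2=e_1-e_2$ and $\dot e_3=e_1^2-2e_3$.
These dynamics are autonomous and stable.
By Theorem~\ref{thm:modes}, at a generic state there is a decay rate that no autonomous error system can exceed.
\end{example}

\section{Attitude Control on $\mathbf{SO}(3)$}
\label{sec:so3}

Consider the rigid body
\[
\dot R=R\omega^\times,\qquad\inert\dot\omega=-\omega\times\inert\omega+\tau .
\]
With three torques, the equivariant error of~\cite{HGBM} is $R_E=RR_d^\top$, $\pi_E=R_d\inert(\omega-\omega_d)$.
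It evolves as a rigid body with inertia $R_d\inert R_d^\top$.
In the terms of Definition~\ref{def:error}, this is an error system with $\eta=R_d$ and three signals $\theta=\omega_d$.
The plant is flat, so these signals can be removed.
Explicitly, the state $(R_E,\omega_E)$ with $\omega_E=R_d(\omega-\omega_d)$ and the input $v=\dot\omega_E$ give $\dot R_E=R_E\omega_E^\times$, $\dot\omega_E=v$.

Now suppose there is one torque $\tau=u\,\inert b$, where $b$ is not a principal axis, and assume the system is accessible.
The input field is $f_1=(0,b)$, and
\[
[f_1,[f_1,f_0]]=\bigl(0,\,-2\inert^{-1}(b\times\inert b)\bigr).
\]
Its angular velocity component is nonzero and $\inert$-orthogonal to $b$.
The field $[f_1,f_0]$ has the nonzero attitude component $Rb^\times$.
Hence $\spn\{f_1,[f_1,f_0]\}$ is nowhere involutive, and the system is nowhere flat~\cite{CLM,Po}.

By Theorem~\ref{thm:signals}, every error system for this body retains at least one signal, on every open set of references.
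No choice of symmetry group, preview of the reference or endogenous compensator removes it.
By Theorem~\ref{thm:modes}, at a generic state the decay rates of autonomous error systems, if any exist, are bounded.

\section{Conclusion}

For smooth accessible systems near generic trajectories, the part of the reference that an error system can discard is exactly the part carried by a flat factor.
For control-affine systems, the remaining core also imposes fixed modes on autonomous closed-loop dynamics of errors $E(x,x_d)$.

The results are local, and they make no claim at singular trajectories.
They concern errors that are changes of coordinates on the state space of the plant or of a fixed equivalent system.
The core is constructed for a given state representation, while the least number of signals is a minimum over equivalent representations.
We do not give an algorithm for computing that minimum.

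\begin{thebibliography}{99}

\bibitem{BDK} B.~Bakalov, A.~D'Andrea and V.~G.~Kac. Theory of finite pseudoalgebras. \emph{Adv. Math.} 162 (2001), 1--140.

\bibitem{CK} N.~Cantarini and V.~G.~Kac. Infinite dimensional primitive linearly compact Lie superalgebras. \emph{Adv. Math.} 207 (2006), 328--419.

\bibitem{CLM} B.~Charlet, J.~L\'evine and R.~Marino. On dynamic feedback linearization. \emph{Systems Control Lett.} 13 (1989), 143--151.

\bibitem{CKV} J.~N.~Clelland, T.~J.~Klotz and P.~J.~Vassiliou. Dynamic feedback linearization of control systems with symmetry. arXiv:2103.05078.

\bibitem{DR} B.~Doubrov and O.~Radko. Graded nilpotent Lie algebras of infinite type. \emph{J. Lie Theory} 20 (2010), 525--541.

\bibitem{Fe} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{FLMR95} M.~Fliess, J.~L\'evine, P.~Martin and P.~Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. \emph{Int. J. Control} 61 (1995), 1327--1361.

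\bibitem{FLMR99} M.~Fliess, J.~L\'evine, P.~Martin and P.~Rouchon. A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems. \emph{IEEE Trans. Automat. Control} 44 (1999), 922--937.

\bibitem{FSS} K.~Fujimoto, K.~Sakurama and T.~Sugie. Trajectory tracking control of port-controlled Hamiltonian systems via generalized canonical transformations. \emph{Automatica} 39 (2003), 2059--2069.

\bibitem{vGM} P.~van Goor and R.~Mahony. Synchronous models and fundamental systems in observer design. arXiv:2505.19517.

\bibitem{Gu} V.~Guillemin. A Jordan-H\"older decomposition for a certain class of infinite dimensional Lie algebras. \emph{J. Differential Geom.} 2 (1968), 313--345.

\bibitem{HGBM} M.~Hampsey, P.~van Goor, R.~Banavar and R.~Mahony. Equivariant tracking control for fully actuated mechanical systems on matrix Lie groups. arXiv:2511.18800.

\bibitem{Kr} B.~Kruglikov. Finite-dimensionality in Tanaka theory. arXiv:1002.0803.

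\bibitem{MBD} D.~H.~S.~Maithripala, J.~M.~Berg and W.~P.~Dayawansa. Almost-global tracking of simple mechanical systems on a general class of Lie groups. \emph{IEEE Trans. Automat. Control} 51 (2006), 216--225.

\bibitem{MRR} P.~Martin, P.~Rouchon and J.~Rudolph. Invariant tracking. \emph{ESAIM Control Optim. Calc. Var.} 10 (2004), 1--13.

\bibitem{Ni} L.~Nirenberg. A complex Frobenius theorem. In \emph{Seminars on Analytic Functions I}, Princeton, 1957, 172--189.

\bibitem{Po} J.-B.~Pomet. A differential geometric setting for dynamic equivalence and dynamic linearization. \emph{Banach Center Publ.} 32 (1995), 319--339.

\bibitem{Ru} A.~N.~Rudakov. Groups of automorphisms of infinite-dimensional simple Lie algebras. \emph{Math. USSR Izv.} 3 (1969), 707--722.

\bibitem{Sl} W.~M.~Sluis. A necessary condition for dynamic feedback linearization. \emph{Systems Control Lett.} 21 (1993), 277--283.

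\bibitem{Ta} N.~Tanaka. On differential systems, graded Lie algebras and pseudo-groups. \emph{J. Math. Kyoto Univ.} 10 (1970), 1--82.

\bibitem{We} B.~Yu.~Weisfeiler. Infinite-dimensional filtered Lie algebras and their connection with graded Lie algebras. \emph{Funct. Anal. Appl.} 2 (1968), 88--89.

\bibitem{WK} J.~Welde and V.~Kumar. Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds. arXiv:2403.04900.

\bibitem{WKK} J.~Welde, M.~D.~Kvalheim and V.~Kumar. The role of symmetry in constructing geometric flat outputs for free-flying robotic systems. arXiv:2209.11869.

\bibitem{Wo} W.~M.~Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Trans. Automat. Control} 12 (1967), 660--665.

\end{thebibliography}

\appendix

\section{Rank-one elements}

The following is a version for modules of the Tanaka--Spencer criterion~\cite{Ta,DR}.
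We include a proof in the form needed for Proposition~\ref{prop:step}.

\begin{lemma}
\label{lem:rankone}
Let $\gm=\bigoplus_{j\ge1}\gm_{-j}$ be a finite-dimensional graded complex Lie algebra generated by $\gm_{-1}$.
Let $V=\bigoplus_kV_k$ be an infinite-dimensional graded $\gm$-module, with each $V_k$ finite-dimensional and $V_k=0$ for $k\ll0$.
Suppose that no nonzero element of degree $k\ge0$ is annihilated by $\gm_{-1}$.
Then some nonzero element of $V_{-1}$ is annihilated by a hyperplane of $\gm_{-1}$.
\end{lemma}

\begin{proof}
Let $Q=\bigoplus_kQ_k$ with $Q_k=V_k^*$ be the graded dual module.
The hypothesis says that
\begin{equation}
Q_k=\gm_{-1}Q_{k-1}\quad\text{for }k\ge0 .
\label{eq:gen}
\end{equation}

If $\gm$ is not abelian, choose a nonzero element $z$ of its lowest degree.
It is central and is a sum of commutators.
We claim that $Q/zQ$ is infinite-dimensional.
Otherwise the graded Nakayama lemma shows that $Q$ is finitely generated over $\C[z]$, and its rank is positive because $\dim Q=\infty$.
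Then $Q/(z-1)Q$ is a nonzero finite-dimensional $\gm$-module on which a sum of commutators acts as the identity.
Taking traces gives a contradiction.

Replace $(\gm,Q)$ by $(\gm/\C z,Q/zQ)$ and repeat until $\gm$ is abelian.
We obtain an infinite-dimensional graded quotient $Q'$ of $Q$.
By \eqref{eq:gen}, it is a finitely generated module over the symmetric algebra of $\gm_{-1}$.
Its support is a cone of positive dimension in $\gm_{-1}^*$, and so contains a line $\C\lambda$.
The module $Q''=Q'/(\ker\lambda)Q'$ has this line as its support, so it is infinite-dimensional.
By \eqref{eq:gen}, $Q''_{-1}\ne0$.
A nonzero functional on $Q''_{-1}$ defines a nonzero element of $V_{-1}$ that vanishes on $(\ker\lambda)Q_{-2}$.
This element is annihilated by $\ker\lambda$.
\end{proof}

\end{document}
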